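# Universal Posteriors: On Regression with Non-Gaussian Infinite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which predictive distributions an infinite neural network can produce. Let the prior be an infinite-width limit of one-hidden-layer networks with sign units, Gaussian hidden weights and i.i.d. symmetric output weights, observed in Gaussian noise. In input dimension at least two, we prove that unless the limit is Gaussian or lattice-valued, every probability law on $\mathbb R^k$ is a weak limit of predictive laws at any $k$ prescribed distinct inputs. The prior and the noise level stay fixed, and only the finite data set varies. In dimension one we prove the same for the symmetric $\alpha$-stable limits, $0<\alpha<2$. A second theorem involves no architecture: a class of laws closed under independent products, affine maps, conditioning and weak limits either consists of log-concave laws or contains every law.

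## 1 Introduction

Take a network with one hidden layer,

$$f_n(x)=\sum_{j=1}^n v_{nj}\,h_j(x),\qquad h_j(x)=\operatorname{sgn}(a_j+u_j\cdot x),\qquad x\in\mathbb R^d, \tag{1}$$

where the hidden weights are Gaussian and any normalization has been absorbed into the output weights $v_{nj}$. Neal [1] showed that rescaled i.i.d. weights of finite variance lead to a Gaussian process as $n\to\infty$. Der and Lee [2] proved that heavy-tailed weights lead to stable processes, and asked whether Gaussian process regression has an analogue for such limits.

Gaussian regression works because the Gaussian family survives every step of a Bayesian calculation. Der and Lee examined two replacements. Stable laws survive linear combinations, but their conditional laws can be multimodal. Sub-Gaussian stable laws are easier to condition, but they return the Gaussian predictive mean. Two questions remain. How far can data move the predictive law of a non-Gaussian infinite network? And does some larger family contain these networks and survive the whole calculation?

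Later work has extended the limit theorems to deep networks [3] and dependent weights [4]. The result closest to ours is that of Loría and Bhadra [5]. For the stable limit of (1) with Gaussian noise, they write the predictive law as a mixture of Gaussians and sample it by Markov chain Monte Carlo. They do not determine which mixtures occur. On the second question, Student-$t$ processes are closed under conditioning but not under adding independent noise [6]. Log-concave laws have all the required closure properties, by theorems of Prékopa and Borell [7, 8]. We know of no earlier proof that they form the largest such proper class.

Section 2 answers the first question for sign units. For every non-Gaussian symmetric stable limit, and for $d\ge2$ for every limit with i.i.d. symmetric weights that is neither Gaussian nor lattice-valued, the predictive laws are dense in all laws (Theorem 1). Section 3 answers the second. One law that is not log-concave generates every law (Theorem 3), so the only closed family containing a non-Gaussian stable law is the family of all laws.

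Some of the ideas have precedents in other fields. Gaussian operations together with one non-Gaussian gate are universal in quantum computation [9], and simple spin models can imitate all others [10]. Non-convex constraints can define Boolean variables [11], and incidences of points and lines can encode logic [12]. Interactions can be tuned so that prescribed phases coexist [13]. None of these results is used in the proofs.

## 2 Network Posteriors

In (1), let the $(a_j,u_j)$ be i.i.d., with independent, centred, nondegenerate Gaussian coordinates. Let $v_{n1},\dots,v_{nn}$ be i.i.d., symmetric and independent of the hidden weights, with characteristic function $\phi_n$. Then $f_n(x)$ has the law of $\sum_jv_{nj}$. If this converges, the limit is infinitely divisible [14], and $n(1-\phi_n)\to\psi$, where

$$\psi(t)=\tfrac12\beta t^2+\int(1-\cos tv)\,\nu(dv),$$

$\beta\ge0$, and $\nu$ is a symmetric Lévy measure. The finite-dimensional laws of $f_n$ then converge to those of the process $f$ with

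$$\mathbb E\exp\Big(i\sum_l t_lf(x_l)\Big)=\exp\Big(-\mathbb E\,\psi\Big(\sum_lt_lh_1(x_l)\Big)\Big). \tag{2}$$

We call $f$ a *step limit*. It is *Gaussian* if $\nu=0$. It is *lattice-valued* if $\beta=0$ and $\nu$ is carried by $c\mathbb Z$ for some $c>0$. The stable limits of [2] have $\psi(t)=|\sigma t|^\alpha$ with $\sigma>0$.

A *data set* is a finite list of pairs $(x_i,y_i)$, with repeated inputs allowed.¹ The $y_i$ are modelled as $f(x_i)$ plus independent Gaussian noise of a fixed positive variance. After rescaling we take that variance to be 1, so the posterior is the prior reweighted by $\exp(-\frac12\sum_i(y_i-f(x_i))^2)$.

Call $f$ *universal* if, for every $k$ and all distinct $z_1,\dots,z_k\in\mathbb R^d$, the posterior laws of $(f(z_1),\dots,f(z_k))$, taken over all data sets, are weakly dense in the probability laws on $\mathbb R^k$.

**Theorem 1.**

*(i) For $d\ge2$, a step limit is universal if and only if it is neither Gaussian nor lattice-valued.*

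*(ii) For $d=1$, the symmetric $\alpha$-stable step limit is universal for every $0<\alpha<2$.*

The "only if" in (i) is immediate. Gaussian priors have Gaussian posteriors, and a lattice-valued prior has posteriors on the same lattice. The rest is proved in Sections 2.1 and 2.2. Both proofs build data with several equally good explanations, and then use the following lemma to divide the posterior mass among them.

Let $\rho_N$ be laws on a Euclidean space, with $N\to\infty$ along a sequence of integers, and let $I$ be a function with values in $[0,\infty]$. We use two conditions at a point $\xi$.

- **(U)** For each $c<I(\xi)$, some neighbourhood $U$ of $\xi$ has $\rho_N(U)\le e^{-cN}$ for large $N$.
- **(L)** For each $c>I(\xi)$, every neighbourhood $U$ of $\xi$ has $\rho_N(U)\ge e^{-cN}$ for large $N$.

For weights $w_i>0$ put $E_y(\xi)=\frac12\sum_iw_i(\xi_i-y_i)^2$, and let $\rho_N^y$ be the law proportional to $e^{-NE_y}\rho_N$. When the $Nw_i$ are integers, this is the posterior after the value $y_i$ has been observed $Nw_i$ times in coordinate $i$.

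**Lemma 1.** *Suppose that $I+E_y$ attains a finite minimum exactly at affinely independent points $g_1,\dots,g_M$. Suppose also that (U) holds everywhere and (L) holds at each $g_m$. Then for every probability vector $q$ there are $y(N)$ with $\rho_N^{y(N)}\to\sum_mq_m\delta_{g_m}$ weakly.*

*Proof.* We may assume all $q_m>0$. Let $\kappa$ be the minimum, and choose affine functions $\ell_m$ with $\ell_m(g_{m'})=1_{m=m'}$. Let $B_m$ be disjoint open balls about the $g_m$, so small that $\sum_{m'}|\ell_{m'}-\ell_{m'}(g_m)|\le\frac14$ on $B_m$. By a diagonal argument, it suffices to make the mass of each $B_m$ tend to $q_m$.

For $t\in[0,\delta]^M$, with $\delta\le1$ to be chosen, set

$$\mu_t=\exp\Big(-NE_y+N\sum_mt_m\ell_m\Big)\rho_N .$$

Completing the square shows that $\mu_t$ is a multiple of some $\rho_N^{y'}$.

Choose a compact set $K$ outside which $E_y-\sum|\ell_m|\ge\kappa+1$. On the compact set $K\setminus\bigcup B_m$ we have $I+E_y>\kappa$. By (U) and a finite cover, this set has $\mu_0$-mass at most $e^{-N(\kappa+2\gamma)}$ for some $\gamma\in(0,1)$ and all large $N$. Choose $\delta\le\gamma$ with $\delta\sum|\ell_m|\le\gamma$ on $K$. Then

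$$\mu_t\Big(\big(\textstyle\bigcup B_m\big)^c\Big)\le2e^{-N(\kappa+\gamma)}.$$

Conditions (U) and (L) give $\mu_0(B_m)=e^{-N(\kappa+o(1))}$. Hence, for large $N$ and all $t$,

$$e^{-N(\kappa-t_m+\delta/3)}\le\mu_t(B_m)\le e^{-N(\kappa-t_m-\delta/3)}. \tag{3}$$

So the balls carry a fraction $1-o(1)$ of the mass, uniformly in $t$.

Put $P_m(t)=\mu_t(B_m)/\sum_{m'}\mu_t(B_{m'})$. By Brouwer's theorem, the map sending $t$ to the projection of $t+q-P(t)$ onto $[0,\delta]^M$ has a fixed point. There, $P_m>q_m$ forces $t_m=0$, and $P_{m'}<q_{m'}$ forces $t_{m'}=\delta$. If $P\ne q$, both occur, and (3) gives $q_m<P_m\le e^{-N\delta/3}$. This is false for large $N$, so $P(t)=q$. ∎

### 2.1 Posteriors in dimension at least two

Throughout this subsection $d\ge2$, and $f$ is neither Gaussian nor lattice-valued. Write $x=(x',x_d)$, and call the last basis vector $e$ vertical. We identify a non-vertical hyperplane $H$ with the affine function $H(x')$ whose graph it is.

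By symmetry every hidden unit can be oriented upwards, and (2) gives the representation

$$f(x)=G(x)+\sum_{(v,H)}v\,\operatorname{sgn}(x_d-H(x')).$$

Here $G$ is centred Gaussian with covariance $\beta\,\mathbb E[h_1(x)h_1(\tilde x)]$. The *atoms* $(v,H)$ form an independent Poisson process of intensity $\nu\otimes\pi$. The sum is the limit in probability of the finite sums over $|v|>v_*$ as $v_*\downarrow0$.

Under $\pi$, the coefficients of $H$ are Gaussians divided by a common independent Gaussian, so they have a nondegenerate multivariate Cauchy law. The values of $H$ at affinely independent points of $\mathbb R^{d-1}$ therefore have a bounded, continuous, positive joint density. We say that $H$ *cuts* a pair of points if it separates them. The increment of $f$ across a pair has characteristic function $\exp(-\pi(\text{cut})\psi(2t))$, so $f$ is continuous in probability.

**Lemma 2.** *For distinct $x_1,\dots,x_r$, the vector $(f(x_i))_i$ has full support in $\mathbb R^r$.*

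*Proof.* Two suitable parallel hyperplanes enclose $x_i$ and no other point. Their sign vectors have positive $\pi$-probability and differ by twice the $i$th basis vector. If $\beta>0$, it follows that $(G(x_i))_i$ is nondegenerate, and we are done.

If $\beta=0$, the group $\Gamma$ generated by $\operatorname{supp}\nu$ is dense in $\mathbb R$. With positive probability, the atoms with $|v|>v_*$ approximate any prescribed finite list of weights in $\operatorname{supp}\nu\setminus[-v_*,v_*]$, with prescribed sign vectors of positive probability. The independent remainder tends to zero in probability as $v_*\to0$. So the support contains $(2\Gamma)^r$. ∎

Fix $v_0>0$ in $\operatorname{supp}\nu$ and put $J=2v_0$. Let $H_1,\dots,H_n$ be distinct non-vertical hyperplanes; in this subsection $n$ denotes their number. Let $T$ be a finite set of points, called *terminals*. Define

$$F_\varepsilon=\big(f(z-\varepsilon e),\,f(z)\big)_{z\in T},$$

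$$Z=\Big\{(\xi_z^-,\xi_z^+)_{z\in T}:\ \text{for some }s\in\{0,1\}^n,\ \ \xi_z^+-\xi_z^-=J\sum_{j:\,z\in H_j}s_j\ \text{ for all }z\Big\}.$$

The set $Z$ is closed. The next proposition says that data can install one hidden unit along each $H_j$, while leaving undecided on which side of its terminals that unit passes.

**Proposition 1.** *There are integers $N\to\infty$, numbers $\varepsilon_N>0$ and data sets for which the posterior laws $\rho_N$ of $F_{\varepsilon_N}$ satisfy (U) and (L) everywhere, with $I=0$ on $Z$ and $I=\infty$ off $Z$.*

*Proof.* **The design.** On each $H_j$ choose a family of *centres* $p_{j1},\dots,p_{j,d+1}$ with these properties:

- (a) the simplex with vertices $p_{j1},\dots,p_{jd}$ contains $T\cap H_j$ in its relative interior;
- (b) no centre is a terminal or lies on a second hyperplane;
- (c) any $d$ or fewer centres have affinely independent projections to $\mathbb R^{d-1}$;
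- (d) any $d+1$ centres, not all from one family, are affinely independent.

Such centres can be chosen one at a time. Condition (a) holds if the first $d$ lie near the vertices of a large simplex. Conditions (b)–(d) exclude only finitely many proper affine subspaces of $H_j$ at each step. For (d), note that by (b), $d$ earlier centres can span $H_j$ only if they belong to family $j$.

Let $\varepsilon=e^{-L}$, with $L$ a large integer. The *gate* at $p_{ji}$ is the pair $p_{ji}\pm\varepsilon^3e$ if $i<d$, and the pair $p_{ji}\pm\varepsilon^2e$ if $i\in\{d,d+1\}$. Let $A_\eta$ be the event that $f$ is within $\eta$ of $0$ at the lower point of every gate, and within $\eta$ of $J$ at the upper point. Put $\gamma=n(3d-1)$. Distances below are in the maximum norm. Constants may depend on everything except $L$.

Suppose $H$ cuts all gates of family $j$, and write $\Delta(x)=H(x')-H_j(x')$. Then $\Delta=O(\varepsilon^2)$ on bounded sets. So for small $\varepsilon$, $H$ cuts no other gate, and no terminal pair $\{z-\varepsilon e,z\}$ with $z\notin H_j$. For a terminal $z\in H_j$, it cuts the pair exactly when $\Delta(z)<0$. By (a),

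$$|\Delta(z)-\lambda_z\Delta(p_{jd})|\le\varepsilon^3$$

for a barycentric coordinate $\lambda_z>0$. Call $H$ *decisive* if $|\Delta(p_{jd})|>C_0\varepsilon^3$, where $C_0$ exceeds all the numbers $1/\lambda_z$. A decisive $H$ cuts either all the terminal pairs on $H_j$ or none. We record these cases as $s_j=1$ and $s_j=0$.

**A lower bound.** We claim that for $\xi\in Z$, $\eta>0$ and large $L$,

$$\mathbb P(A_\eta,\ |F_\varepsilon-\xi|<\eta)\ge c\,\varepsilon^\gamma. \tag{4}$$

Let $s$ be a bit vector for $\xi$. Let $S_j$ be the set of $(v,H)$ with

$$|v-v_0|<\frac{\eta}{2n},\qquad |\Delta(p_{ji})|<\varepsilon^3\ \ (i<d),\qquad (-1)^{s_j}\Delta(p_{jd})\in(c_1\varepsilon^2,2c_1\varepsilon^2).$$

For a small constant $c_1$, each such $H$ cuts all gates of family $j$ and is decisive with bit $s_j$. The sets $S_j$ are disjoint, and each has intensity of exact order $\varepsilon^{3d-1}$. With probability at least $c\varepsilon^\gamma$, each contains exactly one atom. At every gate or terminal point, these $n$ atoms then contribute a sum within $\eta/2$ of a number that does not depend on $L$. These numbers have the required differences across all gates and terminal pairs.

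Let $\tilde f$ be $f$ with the atoms in $\bigcup S_j$ removed. It is independent of those atoms, and it equals $f$ with probability tending to one. Its values at the two points of each pair therefore converge in probability to the value of $f$ at the corresponding centre or terminal. We need $\tilde f$ to be within $\eta/2$ of one prescribed constant on each pair. By Lemma 2, the probability of this stays bounded below. This proves (4).

**An upper bound.** We claim that for $0<\eta<J/4$,

$$\mathbb P(A_\eta)\le C\varepsilon^\gamma,\qquad \mathbb P\big(A_\eta,\ \operatorname{dist}(F_\varepsilon,Z)>(3n+1)\eta\big)\le C\varepsilon^{\gamma+1}. \tag{5}$$

Put $v_*=\min\{1,\eta/(4\gamma+4)\}$, and call an atom *large* if $|v|>v_*$. Let $X$ be the increment across one gate or terminal pair due to $G$ and the atoms that are not large. Since $\pi(\text{cut})\le C\varepsilon$,

$$\log\mathbb Ee^{\lambda X}=\pi(\text{cut})\Big(2\beta\lambda^2+\int_{|v|\le v_*}(\cosh2\lambda v-1)\,\nu(dv)\Big)\le C\varepsilon\lambda^2e^{2\lambda v_*}.$$

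At $\lambda=L/(4v_*)$ the right side is bounded. Hence $\mathbb P(|X|>\eta)\le Ce^{-\lambda\eta}\le C\varepsilon^{\gamma+1}$, and we may assume that $|X|\le\eta$ for every pair.

On $A_\eta$, each gate must then be cut by a large atom, because $J-2\eta>\eta$. Choose one such atom for each gate, and group the gates by the atom chosen. This partitions the gates into blocks. For a Poisson process, the probability that given sets contain distinct atoms, one in each, is at most the product of their intensities [14]. We bound the intensity of the large atoms that cut a whole block.

By (d), for small $\varepsilon$ a block with more than $d$ gates must be exactly one family. Such a block has intensity at most $C\varepsilon^{3d-1}$, from its first $d$ gates. By (c), a block with at most $d$ gates has intensity at most $C$ times the product of the gate lengths. The lengths in one family have product of order $\varepsilon^{3d+1}$. A partition in which $r$ families fail to be blocks therefore has probability at most $C\varepsilon^{\gamma+2r}$. Summing over the finitely many partitions gives the first bound in (5).

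For the second bound, only the partition into families remains. If one of its $n$ atoms is not decisive, the corresponding intensity falls to $C\varepsilon^{3d}$. If a further large atom cuts any gate or terminal pair, the product gains a factor $C\varepsilon$. Both events have probability at most $C\varepsilon^{\gamma+1}$. Outside them, the atom of family $j$ has a bit $s_j$ and a weight $v_j$ with $|2v_j-J|\le3\eta$. Each terminal increment is then within $(3n+1)\eta$ of $J\sum_{j:z\in H_j}s_j$. This proves (5).

**The data.** Fix $\eta<J/4$ and an integer $\Lambda\ge2(\gamma+1)/\eta^2$. Observe $0$ at each lower gate point and $J$ at each upper one, $\Lambda L$ times each. The likelihood $\mathcal L$ is at most 1, and it is at most $\varepsilon^{\gamma+1}$ off $A_\eta$. So (5) gives

$$\mathbb E\mathcal L\le C\varepsilon^\gamma,\qquad \mathbb E\big[\mathcal L;\ \operatorname{dist}(F_\varepsilon,Z)>(3n+1)\eta\big]\le C\varepsilon^{\gamma+1}.$$

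On $A_{\eta'}$ we have $\mathcal L\ge\exp(-\Lambda Ln(d+1)\eta'^2)$. Applying (4) with arbitrarily small $\eta'$ gives $\mathbb E[\mathcal L;F_\varepsilon\in U]\ge\varepsilon^{\gamma+o(1)}$ for every open $U$ that meets $Z$. Thus the posterior gives each such $U$ mass $e^{-o(L)}$. It gives the points farther than $(3n+1)\eta$ from $Z$ mass at most $e^{-L+o(L)}$.

Finally, list the rational balls meeting $Z$ as $U_1,U_2,\dots$. For each large $r$, take $\eta=1/r$, and take for $L$ a multiple of $r^2$ so large that $U_1,\dots,U_r$ each have posterior mass at least $e^{-L/r^2}$, while the distant points have mass at most $e^{-L/2}$. With $N=L/r$, these bounds are $e^{-N/r}$ and $e^{-rN/2}$. Letting $r\to\infty$ gives (L) and (U). ∎

*Proof of Theorem 1(i).* It is enough to approximate laws $\sum_{m=1}^Mq_m\delta_{\theta_m}$ with $M\ge2$ and

$$\theta_{ml}=b+Jn_{ml}/r\qquad(1\le l\le k),$$

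where $b\in\mathbb R$, and $n_{ml}\ge0$ and $r\ge2$ are integers. Such laws are dense.

We first choose hyperplanes and terminals with exactly the following incidences.

- The points $z_1,\dots,z_k$ are terminals.
- There are $M$ *selector* hyperplanes $H_1,\dots,H_M$, all passing through a further terminal, the *hub*.
- For each $(m,l)$ there are $n_{ml}$ *relay* hyperplanes through $z_l$. Each relay shares with $H_m$ a terminal of its own, its *link*.
- Each selector carries one more terminal, its *dial*, which lies on no other hyperplane.

To do so, start with the hub and the selectors, avoiding the $z_l$. To add a relay, choose a new link on $H_m$, off the other hyperplanes, such that the line from it to $z_l$ is non-vertical and contains no other terminal. This is possible because $\dim H_m\ge1$ and $z_l\notin H_m$. Then take a non-vertical hyperplane that contains this line and avoids the other terminals. Add the dials last.

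Apply Proposition 1 to this configuration. It remains to choose $E_y$. Give a terminal the weights $w^\pm$ and data $y^\pm$. For a fixed difference $D=\xi^+-\xi^-$, its contribution to $E_y$ has a unique minimizer, with minimum value

$$\frac{w^-w^+}{2(w^-+w^+)}\,(D-y^++y^-)^2. \tag{6}$$

At the hub use data $(y^-,y^+)=(0,(M-1)J)$, and at each link use $(0,J)$. Give all these coordinates weight $4W$. The terms (6) for the hub and links vanish for exactly $M$ bit vectors. In the $m$th of these, $H_m$ is the only selector with bit 0, and its relays are the only relays with bit 1. For every other bit vector they total at least $WJ^2$.

At $z_l$ use weights $(w^-,w^+)=(1,r-1)$ and data $(b,b)$. Under the $m$th bit vector the difference there is $D=Jn_{ml}$, so the minimizer has

$$\xi^+_{z_l}=b+D/r=\theta_{ml}.$$

Let $e_m$ be the resulting sum of (6) over $z_1,\dots,z_k$.

At the $m$th dial use weights $(4,4)$ and data $(0,-e_m/(2J))$. Under the $m$th bit vector, the dials together contribute $-e_m$ plus a quantity independent of $m$. All $M$ bit vectors now have the same minimal total. Choose the integer $W$ so that $WJ^2$ exceeds it.

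Then $E_y$ has exactly $M$ minimizers $g_1,\dots,g_M$ on $Z$. They are affinely independent, because $g_m$ has difference 0 at the $m$th dial and $J$ at the other dials. Lemma 1 supplies further observations after which the posterior law of $F_{\varepsilon_N}$ tends to $\sum q_m\delta_{g_m}$. The coordinates $\xi^+_{z_l}=f(z_l)$ therefore have limit law $\sum q_m\delta_{\theta_m}$. ∎

#### 2.1.1 Example: an almost Gaussian network

Let $v_{nj}$ be an $N(0,1/n)$ variable to which a random sign is added with probability $\lambda/n$. Then $\beta=1$ and $\nu=\frac\lambda2(\delta_1+\delta_{-1})$. The limit has finite moments of all orders, and it coincides with a Gaussian process with probability $e^{-\lambda}$. Nevertheless, for $d\ge2$ it is universal for every $\lambda>0$. Heavy tails are not needed.

### 2.2 Stable posteriors on the line

For $d=1$ a hyperplane is a single point and cannot connect distant terminals. We pass the information along a chain instead.

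Let $f$ be the symmetric $\alpha$-stable step limit, with $\alpha<2$. Reparametrize the line as $(0,1)$ by the distribution function of the threshold $-a_1/u_1$. By (2), $f(t)=2X(t)-X(1)$ in law, where $X$ is a symmetric stable Lévy motion. Let $p_s$ be the density of $2X(s)$. It is continuous, and by [15],

$$p_s(x)=s^{-1/\alpha}p_1(s^{-1/\alpha}x),\qquad p_1(x)\asymp(1+|x|)^{-1-\alpha}. \tag{7}$$

For $t_1<\dots<t_r$, the successive increments of $f$ and the sum $f(t_1)+f(t_r)$ are independent. So the joint density of the values is proportional to

$$p_{1-t_r+t_1}(\xi_1+\xi_r)\prod_{i<r}p_{t_{i+1}-t_i}(\xi_{i+1}-\xi_i). \tag{8}$$

A *cluster* consists of inputs $t_0<\dots<t_M$ and observations at them, with likelihood $\mathcal L$. Its *kernel* is the law of $(\xi_0,\xi_M)$ under the probability density proportional to

$$\mathcal L(\xi)\prod_{i=1}^Mp_{t_i-t_{i-1}}(\xi_i-\xi_{i-1}).$$

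Translating a cluster preserves its kernel. Reflecting it exchanges the two coordinates.

**Proposition 2.** *Let $\theta_m,\zeta_m$ $(1\le m\le M)$ be rational, with the sums $\theta_m+\zeta_m$ distinct. For all large rational $R$ and every probability vector $q$, the law $\sum_mq_m\delta_{(\theta_m,\,R+\zeta_m)}$ is a weak limit of kernels of clusters whose widths tend to zero.*

*Proof.* Order the indices so that $\theta_m+\zeta_m$ increases. Define $\tau_m$ by

$$\tau_m\theta_m+(1-\tau_m)(R+\zeta_m)=\frac R2,\qquad\text{that is,}\qquad \tau_m=\frac12+\frac{\theta_m+\zeta_m}{2(R+\zeta_m-\theta_m)}.$$

Put $\tau_0=0$, $\tau_{M+1}=1$ and $w_i=\tau_{i+1}-\tau_i$ for $0\le i\le M$. For large $R$ these weights are positive rationals. As $R\to\infty$, $w_0$ and $w_M$ tend to $\frac12$, and the others are of exact order $1/R$. Define $y_0,\dots,y_M$ by

$$\sum_{i<m}w_iy_i=\tau_m\theta_m\quad(1\le m\le M),\qquad\sum_{i=0}^Mw_iy_i=\frac R2 .$$

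Then $y_0=\theta_1$, $y_M=R+\zeta_M$, and the other $y_i$ are $O(R)$.

Let $g_m$ have coordinates $\theta_m$ for $i<m$ and $R+\zeta_m$ for $i\ge m$. These two values are the weighted means of $y$ over the two ranges. So $g_m$ is the unique minimizer of $E_y$ among vectors constant on each range. The estimates above give $E_y(g_m)=O(R)$. For large $R$, every constant vector has $E_y\ge R^2/9$, from the two end coordinates alone.

Put $\kappa=R^2/10$ and $c_m=\kappa-E_y(g_m)$, so that $c_m>\kappa/2$ for large $R$. Define

$$I(\xi)=\sum_{m=1}^Mc_m1\{\xi_m\ne\xi_{m-1}\}.$$

A vector with no jump, or with at least two, has $I+E_y>\kappa$. A vector whose only jump is at $m$ has $I+E_y\ge\kappa$, with equality only at $g_m$. The $g_m$ are affinely independent because they jump at different places.

Take gaps $t_m-t_{m-1}=e^{-c_mN}$, with $N$ running through integers that make all $Nw_i$ integers. Begin with one observation of the value 0 at $t_0$. The density defining the kernel is then that of a law $\rho_N$ under which $\xi_0$ is standard normal and the increments are independent of it and of each other.

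By (7), an increment over a gap $s\to0$ tends to zero in probability. It falls in any fixed open interval bounded away from zero with probability of exact order $s$. Hence (U) and (L) hold with the function $I$ above, and Lemma 1 finishes the proof. ∎

*Proof of Theorem 1(ii).* It suffices to approximate $\sum_mq_m\delta_{\theta_m}$, where $\theta_m\in\mathbb Q^k$ and, for each $l$, the numbers $\theta_{1l},\dots,\theta_{Ml}$ are distinct. Choose distinct rationals $\zeta_m$ such that, for each $l$, the sums $\theta_{ml}+\zeta_m$ are distinct. Fix $R$ large enough for Proposition 2 to apply for every $l$.

Choose points $t_1<\dots<t_{2n}$ in $(0,1)$, with gaps $\delta_j=t_{j+1}-t_j$, such that each $z_l$ is the midpoint of an odd-numbered gap. We keep the two end points fixed, and with them $\delta_0=1-t_{2n}+t_1$. The mesh $\max_{j\ge1}\delta_j$ will be sent to zero.

Assign to each gap $j$ a list of $M$ distinct levels $\lambda_j(m)$. For even $j$, including $j=0$ and $j=2n$, let $\lambda_j(m)=R+\zeta_m$. For the gap containing $z_l$, let $\lambda_j(m)=\theta_{ml}$. For the other odd gaps, let $\lambda_j(m)=\theta_{m1}$.

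By Proposition 2 and reflection, we can place at $t_j$ clusters of vanishing width whose kernels tend to

$$\sum_mq^{(j)}_m\delta_{(\lambda_{j-1}(m),\,\lambda_j(m))}.$$

Take $q^{(j)}$ uniform for $j\ge2$, and take $q^{(1)}_m\propto q_m/p_{\delta_0}(2R+2\zeta_m)$.

By (8), the joint posterior of the end values of the clusters is the product of their kernels, reweighted by one stable density for each gap and one for the outer interval. These densities are bounded, continuous and positive, and they converge uniformly as the widths vanish. In the limit, cluster $j$ therefore carries a label $m_j$, and the labels have probability proportional to

$$q^{(1)}_{m_1}\,p_{\delta_0}(2R+\zeta_{m_1}+\zeta_{m_{2n}})\prod_{j=1}^{2n-1}\frac{p_{\delta_j}\big(\lambda_j(m_{j+1})-\lambda_j(m_j)\big)}{p_{\delta_j}(0)} .$$

The constant sequence $(m,\dots,m)$ has weight $cq_m$, with $c>0$ independent of the mesh. By (7), a change of label across gap $j$ contributes a factor at most $C\delta_j^{1+1/\alpha}$. The non-constant sequences thus have total weight at most

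$$C\Big(\prod_{j\ge1}\big(1+CM\delta_j^{1+1/\alpha}\big)-1\Big).$$

This tends to zero with the mesh, because $\sum\delta_j\le1$.

Given that all labels equal $m$, (8) shows that $f(z_l)$ has density proportional to $p_{\delta_j/2}(x-\theta_{ml})^2$, where $j$ is its gap. By the scaling in (7), this law tends to the point mass at $\theta_{ml}$. Letting first the widths and then the mesh tend to zero gives $\sum q_m\delta_{\theta_m}$. ∎

*Remark:* The likelihood of a fixed data set is bounded, positive and continuous. So the data that bring the posterior of $f$ close to a target law do the same for all sufficiently wide finite networks (1).

### 2.3 Stable noise and sigmoid units

Der and Lee proposed pairing a stable prior with stable noise. Universality carries over to that model.

**Corollary 1.** *A universal step limit remains universal when the noise is symmetric stable, with any fixed spread and index $0<\alpha'<2$.*

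*Proof.* We show that many stable observations can imitate one Gaussian observation. Let $\ell$ be minus the logarithm of the noise density. It is smooth, even and increasing on $[0,\infty)$. The tail expansions of stable densities and their derivatives [15] give $t\ell'(t)\to1+\alpha'$ and $|\ell''(t)|\le C/(1+t^2)$.

For an integer $K\to\infty$, put $s=\sqrt{2(1+\alpha')/K}$, $A=Ks$ and $\Phi(\xi)=\sum_{|i|\le K}\ell(\xi-is)$. Then $\Phi$ is even and $|\Phi''|\le C/s$, so $\Phi$ varies by $O(s)$ on $[0,s]$. For $\xi\ge0$,

$$\Phi(\xi+s)-\Phi(\xi)=\ell(A+\xi+s)-\ell(A-\xi)\ge0 .$$

Uniformly for bounded $\xi$, this difference equals $s(\xi+s/2)(1+o(1))$. Hence $e^{\Phi(0)-\Phi(\xi)}$ converges boundedly to $e^{-\xi^2/2}$.

Replace each Gaussian observation $(x,y)$ by the stable observations $(x,y+is)$, $|i|\le K$. By dominated convergence, the posteriors tend to the posterior under Gaussian noise. ∎

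**Corollary 2.** *In (2), replace the sign function by a bounded measurable $\varphi$ with $\varphi(t)\to\pm1$ as $t\to\pm\infty$, such as $\tanh$. Suppose that either $d\ge2$ and $\psi$ is stable of index $\alpha<2$, or $d\ge3$ and $\psi$ is of neither Gaussian nor lattice type. Then, under Gaussian noise, every law on $\mathbb R^k$ is a weak limit of predictive laws, provided the $k$ query inputs may be chosen along with the data.*

*Proof.* At the input $R(x',1)$, the hidden unit $\varphi(a+R(u'\cdot x'+u_d))$ tends almost surely to $\operatorname{sgn}(u_d+u'\cdot x')$ as $R\to\infty$. By (2), the process at these inputs tends in law to a step limit on $\mathbb R^{d-1}$. Posteriors for a fixed data set converge too, and Theorem 1 applies. ∎

## 3 Learning with Closed Classes of Laws

We now drop all assumptions on the architecture. Call a set $\mathcal C$ of probability laws on the spaces $\mathbb R^k$, $k\ge1$, a *regression class* if it has four properties.

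- **(C1)** Products of members are members.
- **(C2)** Affine images of members are members.
- **(C3)** If $(X,Y)$ has its law in $\mathcal C$, then so has $X$ given $Y=y$, for almost every $y$.
- **(C4)** Weak limits of members are members.

These are the operations of introducing independent weights or noise, forming outputs, observing data, and passing to infinite width. The Gaussian laws, degenerate ones included, form a regression class.

A law is *log-concave* if it has a log-concave density on some affine subspace. Point masses count as log-concave. We use the following classical facts.

**Theorem 2.** Prékopa [7], Borell [8]. *The log-concave laws form a regression class. If $X$ is real and log-concave with $\mathbb P(|X|>\lambda)\le\frac14$, then $\mathbb P(|X|>t\lambda)\le3^{-t/2}$ for $t\ge1$.*

Our result is that this class cannot be enlarged without including everything. No density or moment is assumed.

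**Theorem 3.** *A regression class that contains a law which is not log-concave contains all laws. A regression class that contains a law which is not a point mass contains all Gaussian laws.*

**Lemma 3.** *A regression class contains all laws if it contains a law on $\mathbb R$ that is either (a) finitely supported and not a point mass, or (b) symmetric with infinite variance.*

*Proof.* Let $X,X'$ be independent with the given law, and put $S=X+X'$.

(a) Let $a>b$ be the two largest atoms. The event $S=a+b$ has positive probability, and given it $X$ is uniform on $\{a,b\}$. So the class contains a fair bit. Conditioning $n$ independent fair bits to have sum 1 gives the uniform law on the basis vectors of $\mathbb R^n$. Its linear images are all the empirical measures of $n$ points. As $n$ varies, these are weakly dense.

(b) We use the familiar fact that a large heavy-tailed sum is usually due to one term. Put $Q(r)=\mathbb P(|X|>r)$ and fix $\delta\in(0,\frac12)$. Then

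$$\liminf_{r\to\infty}\,Q(\delta r)^2/Q(r)=0.$$

Indeed, otherwise $Q(r)\le CQ(\delta r)^2\le\delta^3Q(\delta r)$ for all large $r$. That would give $Q(r)=O(r^{-3})$ and a finite variance.

By symmetry $\mathbb P(|S|>r)\ge Q(r)/2$. So for some $r>0$,

$$\mathbb P\big(\min(|X|,|X'|)>\delta|S|\ \big|\ |S|>r\big)\le 2Q(\delta r)^2/Q(r)<\delta .$$

For almost every $s\ne0$, the law of $X/s$ given $S=s$ belongs to the class and is symmetric about $\frac12$. By the last display, one such law puts mass at least $1-\delta$ within distance $\delta$ of $\{0,1\}$. Letting $\delta\to0$ gives a fair bit, and (a) applies. ∎

*Proof of Theorem 3.* Suppose $\mathcal C$ contains a law that is not a point mass. Project it to a suitable line and subtract an independent copy. This gives a symmetric member on $\mathbb R$ that is not a point mass. If its variance is infinite, Lemma 3(b) applies. Otherwise the central limit theorem puts $N(0,1)$ in $\mathcal C$. In both cases $\mathcal C$ contains all Gaussian laws, which is the second assertion.

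Now let $\mu\in\mathcal C$ be a law on $\mathbb R^k$ that is not log-concave. By Theorem 2, $\mu*N(0,t\,\mathrm{Id})$ is not log-concave for some $t>0$. This law lies in $\mathcal C$, and its density $p$ is positive, bounded and real-analytic. Since $\log p$ is continuous and not concave, there are $c,b\in\mathbb R^k$ with $p(c+b)p(c-b)>p(c)^2$. Put

$$g(\theta)=p(c+\theta b)\,p(c-\theta b)\,e^{-\gamma\theta^2},$$

with $\gamma>0$ so small that $g(1)>g(0)$. The function $g$ is even and analytic, and it vanishes at infinity. Its maximizers therefore form a finite symmetric set that does not contain 0.

We claim that the law with density proportional to $g^n$ lies in $\mathcal C$. Take independent variables $\Theta\sim N(0,1/(2n\gamma))$ and $X_i,X_i'$ with density $p$, for $i\le n$. Set $Y_i=X_i-\Theta b$ and $Y_i'=X_i'+\Theta b$. Given $(Y,Y')=(y,y')$, the density of $\Theta$ is proportional to

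$$e^{-n\gamma\theta^2}\prod_{i=1}^np(y_i+\theta b)\,p(y_i'-\theta b).$$

The vector $(Y,Y')$ has a positive density, so by (C3) this law lies in $\mathcal C$ for a dense set of $(y,y')$. It depends continuously on $(y,y')$, by dominated convergence. By (C4) we may set every $y_i$ and $y_i'$ equal to $c$, which proves the claim.

As $n\to\infty$, these laws concentrate on the maximizers of $g$. A subsequential limit is symmetric, finitely supported and has no mass at 0. Lemma 3(a) completes the proof. ∎

*Remark:* The two families examined in [2] fail at different steps. Shifted symmetric stable laws of a fixed index $\alpha<2$ satisfy (C1) but not (C3). Shifted Gaussian scale mixtures, which include the sub-Gaussian stable and Student laws, satisfy (C3) but not (C1). By Theorem 3, completing either family to a regression class yields all laws. The same holds for any network limit with a marginal of infinite variance, whatever its depth or activation.

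For sign units, the conclusion extends to weights that are neither identically distributed nor individually negligible. This covers the example $v_j=\pm2^{-j}$ of [2], whose one-dimensional marginals are uniform and hence log-concave.

**Corollary 3.** *In (1), let the hidden weights be as in Section 2, and let the $v_{nj}$ be independent, symmetric and independent of them. Suppose $f_n\to f$ in finite-dimensional distributions. Either $f$ is Gaussian, or the only regression class containing its finite-dimensional laws is the class of all laws.*

*Proof.* By Theorem 3, we may assume that these laws are log-concave, and must show that $f$ is Gaussian.

Let $\phi_{nj}$ be the characteristic function of $v_{nj}$. Since $\sum_jv_{nj}$ converges in law, $\prod_j\phi_{nj}\ge\frac12$ on some interval $[0,t_0]$ for large $n$. Each factor is then positive there, so $\sum_j(1-\phi_{nj})\le\log2$. Integrating over $[0,t_0]$ gives

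$$\sum_j\mathbb E\min(v_{nj}^2,1)\le C. \tag{9}$$

Take two inputs that a hidden unit separates with a small probability $q>0$. The increment $D_n$ of $f_n$ between them has the law of $2\sum_jB_jv_{nj}$, where the $B_j$ are independent Bernoulli$(q)$ variables. By (9), truncation and Chebyshev's inequality,

$$\mathbb P(|D_n|>\lambda)\le Cq(1+4/\lambda^2).$$

The limiting increment $D$ thus has $\mathbb P(|D|>C'\sqrt q)\le\frac14$ for small $q$. For fixed $\delta>0$, the tail bound of Theorem 2 gives $\mathbb P(|D|\ge2\delta)=o(q)$ as $q\to0$.

On the other hand, condition on the $|v_{nj}|$ and suppose one exceeds $\delta$. Its $B_j$ equals 1 with probability $q$, and its sign does not oppose the rest of the sum with probability at least $\frac12$. Hence

$$\mathbb P(|D|\ge2\delta)\ge\limsup_n\mathbb P(|D_n|\ge2\delta)\ge\frac q2\limsup_n\mathbb P\big(\max_j|v_{nj}|>\delta\big).$$

Letting $q\to0$ shows that $\max_j|v_{nj}|\to0$ in probability. We may therefore truncate the weights at levels $\delta_n\to0$ without changing the limit. By (9) the truncated sums have bounded variances. The Lindeberg–Feller theorem, applied along a subsequence, shows that every linear combination of values of $f$ is Gaussian. ∎

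These results explain why the Gaussian calculus has no stable counterpart. No proper regression class contains a non-Gaussian stable law. For sign units, the data alone already produce predictive laws close to any given law. In particular they can be close to mixtures with any number of separated components, so the multimodality noticed by Der and Lee has no bound.

The data sets we construct use nearly coincident inputs and many observations, and we make no claim about typical data. Theorem 1 leaves open the non-stable limits on the line, as well as smooth or ReLU units at prescribed query inputs. Theorem 3 does not classify the regression classes between the Gaussian and the log-concave laws. It does show that every proper regression class extending the Gaussian one lies there.

## Footnotes

¹ Repetition is only a convenience. Since $f$ is continuous in probability, repeated inputs can be replaced by distinct nearby ones, with an arbitrarily small effect on the predictive law.

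## References

[1] R. Neal, *Bayesian Learning for Neural Networks*. Springer, 1996.

[2] R. Der & D. Lee, *Beyond Gaussian Processes: On the Distributions of Infinite Networks*. Advances in Neural Information Processing Systems 18, 2005.

[3] S. Favaro, S. Fortini & S. Peluchetti, *Stable Behaviour of Infinitely Wide Deep Neural Networks*. AISTATS, 2020. arXiv:2003.00394.

[4] H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang & F. Caron, *Deep Neural Networks with Dependent Weights: Gaussian Process Mixture Limit, Heavy Tails, Sparsity and Compressibility*. JMLR 24, 2023. arXiv:2205.08187.

[5] J. Loría & A. Bhadra, *Posterior Inference on Shallow Infinitely Wide Bayesian Neural Networks under Weights with Unbounded Variance*. UAI, 2024. arXiv:2305.10664.

[6] A. Shah, A. Wilson & Z. Ghahramani, *Student-t Processes as Alternatives to Gaussian Processes*. AISTATS, 2014.

[7] A. Prékopa, *On Logarithmic Concave Measures and Functions*. Acta Sci. Math. (Szeged) 34, 1973.

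[8] C. Borell, *Convex Measures on Locally Convex Spaces*. Ark. Mat. 12, 1974; and *Convex Set Functions in d-Space*. Period. Math. Hungar. 6, 1975.

[9] S. Lloyd & S. Braunstein, *Quantum Computation over Continuous Variables*. Phys. Rev. Lett. 82, 1999.

[10] G. De las Cuevas & T. Cubitt, *Simple Universal Models Capture All Classical Spin Physics*. Science 351, 2016.

[11] M. Bodirsky, P. Jonsson & T. von Oertzen, *Essential Convexity and Complexity of Semi-Algebraic Constraints*. Logical Methods in Computer Science 8, 2012. arXiv:1210.0420.

[12] N. Megiddo & A. Tamir, *On the Complexity of Locating Linear Facilities in the Plane*. Oper. Res. Lett. 1, 1982.

[13] R. Israel, *Existence of Phase Transitions for Long-Range Interactions*. Comm. Math. Phys. 43, 1975.

[14] O. Kallenberg, *Foundations of Modern Probability*, 3rd ed. Springer, 2021.

[15] V. Zolotarev, *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
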